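# Efficient Matrix Product State Learning in Depth Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how shallow the quantum part of a polynomial-time learner for matrix product states (MPS) can be. Lin, Chia and Hung learn an $n$-site MPS of constant bond dimension to infidelity $\epsilon$ in depth $O(\log n)$, using $\widetilde O(n^3/\epsilon^4)$ copies. We show that three layers of two-qubit Clifford gates suffice for every bond dimension. For constant local and bond dimension, our learner uses $O(n)$ ancillas and $\widetilde O(n^2/\epsilon^2)$ copies. It measures one copy at a time and fixes all circuits in advance. Depth three is optimal: single-copy learners of depth two need $\exp(n^{\Omega(1)})$ copies, even with adaptivity and unlimited ancillas.

In the ancilla-free gate model of Lin, Chia and Hung we obtain depth four. With a constant number of classical feed-forward steps, we obtain constant depth and $\widetilde O(n/\epsilon)$ copies simultaneously. We also reduce the depth on a $q$-dimensional lattice from $O(qn^{1/q})$ to logarithmic.

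## 1 Introduction

We consider the following family of states.

**Definition 1 (MPS($D$)).** A unit vector $|\psi\rangle\in(\mathbb C^d)^{\otimes n}$ belongs to $\mathrm{MPS}(D)$ if there are $D\times D$ matrices $A^{[k]}_i$ such that
$$\langle i_1\dots i_n|\psi\rangle=\operatorname{Tr}\big[A^{[1]}_{i_1}\cdots A^{[n]}_{i_n}\big].$$

The definition covers periodic and open chains. Such a state has $O(ndD^2)$ parameters, so one can hope to recover it efficiently from copies. It can nevertheless carry information that no local marginal reveals, such as the relative phase of a GHZ state. This is the obstacle to learning with shallow circuits.

The first efficient learners disentangle the chain site by site, in linear depth [LLP10, CPF+10]. Lin, Chia and Hung [LCH25] arranged the disentanglers in a tree, obtaining depth $O(\log n)$ and $\widetilde O(n^3D^6d^4/\epsilon^4)$ copies. Their depth counts a gate on $O(\log dD)$ qubits as one layer. Caro, McHugh and Strelchuk [CMS26] treat general tensor networks. For Definition 1, their bound is $\widetilde O(n^3D^4d^2/\epsilon^2)$ copies at infidelity $\epsilon$. Agnostic versions appear in [BBK+25, LCH25, CMS26, CC26]. Disentangling learners run what they have already learned on later copies, so their depth grows with $n$.

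A separate line of work implements classical shadows [HKP20] with shallow circuits. The depth can be logarithmic [Ber+24, SHH25, COK26], and ancillas reduce it further, even to a constant [DLM24, BMS25, ZYQ+26]. These protocols estimate given observables, whereas a learner must also find the right observables efficiently. Sketch tomography [TCKY25] reconstructs an MPS from shadows with a bound quadratic in $n$. By Theorem 5 below, however, no method based on single-qubit shadows is efficient for all MPS. This leaves the question:

> *What is the least depth at which every MPS can be learned efficiently, and must lower depth cost more copies?*

**Our results.** For single-copy circuits without feed-forward, the least depth is exactly three. At that depth, the dependence of the sample complexity on $n$ improves from cubic to quadratic. Feed-forward makes it nearly linear while the depth stays constant. Table 1 lists the bounds.

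Up to logarithms, the copy bound of Theorem 1 is never worse than that of [LCH25]. Its exponent of $D$ is larger than that of the linear-depth learner in [CMS26].

| Setting | Prior work | This work |
|---|---|---|
| Two-qubit gates, ancillas, non-adaptive | – | depth 3, $\widetilde O(n^2D^6\min\{n,D^{2/3}\}/\epsilon^2)$ copies (Theorem 1) |
| Gates on $O(\log dD)$ qubits, no ancillas | depth $O(\log n)$, $\widetilde O(n^3D^6/\epsilon^4)$ [LCH25]; depth $O(n)$, $\widetilde O(n^3D^4/\epsilon^2)$ [CMS26] | depth 4, $\widetilde O(n^2\mathrm{poly}(D)/\epsilon^2)$ (Theorem 2) |
| Two-qubit gates, ancillas, $O(1)$ feed-forward steps | – | depth $O(1)$, $\widetilde O(n\,\mathrm{poly}(D)/\epsilon)$ (Theorem 3) |
| $q$-dimensional lattice, no ancillas | depth $O(qn^{1/q})$ [LCH25] | depth $O(\log(nD/\epsilon))$ (Theorem 4) |
| Restricted measurements | LPN-hardness for single-qubit measurements [LCH25] | $\exp(n^{\Omega(1)})$ copies at depth 2, unconditionally (Theorem 5) |

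*Table 1. Results for constant $d$. The notation $\widetilde O$ hides polylogarithmic factors in all parameters.*

## 2 Constant-depth algorithms for MPS learning

We assume $n\ge2$ and store each site in $\lceil\log_2d\rceil$ qubits. Running times count arithmetic operations, with eigendecomposition as a polynomial-time primitive.

**Definition 2 (Depth-$t$ learner).** A depth-$t$ learner treats each copy separately. It appends ancillas in the state $|0\rangle$, applies $t$ layers of disjoint two-qubit gates, and measures every qubit. Single-qubit gates are free. The learner is *adaptive* if a circuit may depend on outcomes from earlier copies.

A *feed-forward step* measures some qubits in mid-circuit and selects the later gates by a polynomial-time classical computation. Such steps are allowed only in Theorem 3.

**Theorem 1.** *Let $|\psi\rangle\in\mathrm{MPS}(D)$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 outputs a tree tensor network state $|\hat\phi\rangle$ of bond dimension at most $D^2$ with $|\langle\hat\phi|\psi\rangle|^2\ge1-\epsilon$. It is a non-adaptive depth-3 learner with Clifford gates and $O(n\log d)$ ancillas. It uses*
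$$N=O\!\left(\frac{d\,n^2D^6\min\{n,D^{2/3}\}}{\epsilon^2}\log\frac{ndD}{\delta}\right)$$
*copies and $\mathrm{poly}(n,d,D,1/\epsilon,\log(1/\delta))$ time.*

We describe the idea here and give the proof in Appendices B and C.

As in [LCH25], we use a tree of blocks and the fact that every block marginal $\rho_B$ has rank at most $D^2$. The disentanglers, however, are never executed. Suppose isometries $W_{B'}$ and $W_{B''}$ describe the approximate supports of two adjacent blocks. To merge the blocks, we need only the small matrix $V^\dagger\rho_BV$, where $V=W_{B'}\otimes W_{B''}$. A random measurement of $B$ estimates this matrix, even if the measurement was made before $V$ was known. The reconstruction is thus a hierarchical singular value decomposition [Gra10] driven by shadows.

The measurement must look globally random and have constant depth. Its outcome vectors must also have little entanglement, so that we can contract them with $V$. Write $H_k=\mathbb E(vv^\dagger)^{\otimes k}$ for a Haar-random unit vector $v$.

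**Definition 3 ($\beta$-measurement).** Pad a register with qubits in $|0\rangle$, and let $Q$ be the resulting dimension. Draw a random unitary $U$, measure in the basis $\{U|x\rangle\}$, and report the observed basis vector $v$. This is a *$\beta$-measurement* if
$$(1-\beta)H_2\preceq\mathbb E_0(vv^\dagger)^{\otimes2}\preceq(1+\beta)H_2,\qquad \mathbb E_0(vv^\dagger)^{\otimes3}\preceq2H_3,$$
where $\mathbb E_0$ averages over $U$ and a *uniform* $x$. States and isometries are padded along with the register.

**Lemma 1.** *There is a constant $c_0$ with the following property. For all $m$ and $0<\beta\le1/8$, some $\beta$-measurement of $m$ qubits is realized by depth-3 Clifford circuits with at most $c_0m$ ancillas. In time $\mathrm{poly}(m/\beta)$, one can sample the circuit and write the outcome $v$ as an open-boundary MPS.*

---

**Algorithm 1: Compressed tomography**

**Input:** An isometry $V$ from $\mathbb C^s$ into a register, an accuracy $\eta$, and outcomes $v_1,\dots,v_N$ of $(\eta/8)$-measurements.
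**Output:** An estimate of $V^\dagger\rho V$.

1. Compute $w_i=\sqrt{Q+1}\,V^\dagger v_i$.
2. Replace $w_i$ by $0$ whenever $\|w_i\|^2>48s/\eta$.
3. Return $\frac1N\sum_iw_iw_i^\dagger-I$.

---

**Algorithm 2: Depth-three MPS learning**

**Input:** Copies of $|\psi\rangle\in\mathrm{MPS}(D)$, and $\epsilon,\delta$.
**Output:** A description of $|\hat\phi\rangle$.

1. Set $r=D^2$, $h=\min\{n,\lceil r^{1/3}\rceil\}$ and $g=\lceil n/h\rceil$. Cut the chain into $g$ runs of at most $h$ sites.
2. Define *sequential rounds* $t=1,\dots,h$, with $s=rd$ and $\eta=\epsilon/(8rn)$. The blocks of round 1 are the sites. In each run of length at least $t\ge2$, round $t$ merges the first $t-1$ sites with the next site.
3. Define *doubling rounds* $j=1,\dots,\lceil\log_2g\rceil$, with $s=r^2$ and $\eta=\eta_j:=2^{j/2}\epsilon/(20rg)$. Starting from the runs, each round merges adjacent blocks in pairs. An unpaired block waits.
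4. For each round, take $\lceil900s\eta^{-2}\ln(4ns/\delta)\rceil$ new copies. On each copy, apply an $(\eta/8)$-measurement from Lemma 1 to every block formed in that round.
5. Process the blocks $B$ classically, in order of their rounds.
   - If $B$ is a site, let $V_B$ embed $\mathbb C^d$ into its qubits. If $B$ merges $B'$ and $B''$, let $V_B=W_{B'}\otimes W_{B''}$. Let $s_B$ be the dimension of the domain of $V_B$.
   - Run Algorithm 1 to obtain an estimate $\hat\sigma_B$ of $\sigma_B=V_B^\dagger\rho_BV_B$.
   - Set $r_B=1$ if $B=[n]$, and $r_B=\min\{r,s_B\}$ otherwise. The columns of $W_B$ are the images under $V_B$ of the top $r_B$ eigenvectors of $\hat\sigma_B$.
6. Return the single column of $W_{[n]}$.

---

The weight discarded at different blocks simply adds, so accuracy of order $\epsilon/(rn)$ suffices. This gives the factor $n^2/\epsilon^2$. All blocks of a round share their copies, and the costs of the doubling rounds decay geometrically.

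Adaptivity lets us remove the ancillas. The next theorem uses the gate model of [LCH25].

**Theorem 2.** *The accuracy and time guarantees of Theorem 1 can be achieved adaptively, without ancillas, from $\widetilde O(\mathrm{poly}(dD)\,n^2/\epsilon^2)$ copies. Each circuit has one layer of gates on $O(\log dD)$ adjacent qubits, followed by at most three layers of two-qubit Clifford gates.*

*Proof sketch.* One disentangling layer can return any constant fraction of the input qubits approximately to $|0\rangle$. Lemma 1 needs only $c_0$ ancillas per measured qubit, so the state supplies its own ancillas. Appendix D gives the proof. ∎

**Theorem 3.** *The accuracy and time guarantees of Theorem 1 can be achieved adaptively, with polynomially many ancillas, in either of the following ways.*

*(a) For any $\gamma\in[1/\log_2n,1]$, use $\widetilde O(\mathrm{poly}(dD)\,n^{1+\gamma}/\epsilon)$ copies. Each circuit has three Clifford layers, one feed-forward step, and one layer of gates on $O(\log(dD/\gamma))$ qubits.*

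*(b) Use $\widetilde O(\mathrm{poly}(dD)\,n/\epsilon)$ copies and only one- and two-qubit gates. The depth and the number of feed-forward steps are absolute constants.*

*Proof sketch.* Scramble a block and measure all but a few qubits. With constant probability, the range of $V_B$ is mapped into those qubits by a well-conditioned matrix that we can compute. Inverting it imitates the whole disentangling circuit, exactly on the range of $V_B$. Small eigenvalues can then be estimated to relative accuracy, at a cost linear in their inverse. Appendix E gives the proof. ∎

## 3 Implementation on lines and lattices

**Theorem 4.** *Let $L=\log(ndD/\epsilon)$. With nearest-neighbor gates and the same number of copies, Algorithm 2 can be run non-adaptively*

*(a) in depth $O(L)$ on a line without ancillas, and hence along a snake in any hypercubic lattice;*

*(b) in depth 3 on a square lattice with one row of input qubits and $O(L)$ rows of ancillas.*

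*Proof.* We replace Lemma 1 by a local measurement. For a block of $m$ qubits, take $\xi=\lceil\log_2(Cm/\beta)\rceil$ with $C$ a large constant. If $m<2\xi$, use a uniformly random Clifford unitary. Otherwise use the brickwork of Fact A.3, with uniformly random Clifford bricks, on the longest prefix whose length is a multiple of $2\xi$. Glue on the remaining qubits with one more random Clifford unitary that also covers the last patch.

By Facts A.2 and A.3, this is a $\beta$-measurement of depth $T=O(\xi)=O(L)$. Every cut crosses $O(1)$ bricks, so the outcomes have bond dimension $2^{O(\xi)}$. The analysis in Appendix C therefore applies, proving (a).

For (b), use $2T-1$ rows with the input in row 1. First prepare vertical Bell pairs between rows $2t$ and $2t+1$, for all $t<T$. Next apply layer $t$ of the circuit to row $2t-1$, for all $t\le T$. Finally, Bell-measure rows $2t-1$ and $2t$ for all $t<T$, and measure the last row. As in Lemma B.3, this is the original measurement with a known relabeling of its outcomes. ∎

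## 4 Lower bounds on the depth of learning MPS

In this section $d=2$, and a learner must reach fidelity $2/3$ with probability $2/3$. Its running time is unrestricted.

**Theorem 5.** *There are constants $D_0$ and $c>0$ such that, for all large $n$, every depth-2 learner for $\mathrm{MPS}(D_0)$ needs $\exp(n^c)$ copies. This holds for adaptive learners with arbitrary two-qubit gates, arbitrary connectivity and any number of ancillas.*

*Proof sketch.* We construct two MPS, $\Psi_0$ and $\Psi_1$, whose outcome distributions are almost disjoint under *every* depth-2 circuit. No such circuit can then detect the sign in $\Psi_0\pm\Psi_1$. The gates of a depth-2 circuit form paths and cycles, which forces many small groups of outcomes to reveal information about the input. In $\Psi_1$ this information is repeated so often that it can be read reliably. Appendix F gives the proof. ∎

Terhal and DiVincenzo [TD04] found the same threshold of two versus three layers for classical simulation. Hidden coherence was used against product measurements in [GHO25].

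A standard light-cone argument, also in Appendix F, accounts for the other resources in Theorems 1 and 4.

**Proposition 6.** *A non-adaptive learner for $\mathrm{MPS}(2)$ with $\mathrm{poly}(n)$ copies needs $\Omega(n)$ ancillas if its depth is constant. On a line without ancillas, it needs depth $\Omega(\log n)$.*

### 4.1 Discussion and open questions

Our depth bounds concern the circuits applied to the unknown state. Preparing the hypothesis by two-qubit unitaries can require depth $\Omega(\log n)$, as the GHZ state shows. Learning an MPS is therefore strictly shallower than preparing one. We have not optimized the constants, which are large. Three questions remain.

- **Copies without feed-forward.** Can a polynomial-time constant-depth learner use $\widetilde O(n)$ copies without feed-forward?
- **Dependence on $D$.** What is the best exponent of $D$ at constant depth?
- **Several copies at once.** Does Theorem 5 extend to depth-2 circuits acting jointly on many copies?

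## Appendix A: Background knowledge

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. The operator $R_\pi$ permutes tensor factors. In dimension $Q$,
$$H_k=\frac{\sum_{\pi\in S_k}R_\pi}{Q(Q+1)\cdots(Q+k-1)}.$$

Fixing the two virtual indices at the ends of an interval $B$ expresses an MPS as a sum of $D^2$ product terms. Hence $\operatorname{rank}\rho_B\le r=D^2$, as observed in [LCH25].

For a random unitary $U$, let $\mathcal M(X)=\mathbb E\,U^{\otimes3}XU^{\dagger\otimes3}$. The Haar version $\mathcal P_H$ is the orthogonal projection onto $\operatorname{span}\{R_\pi\}$. We call $U$ a *design of error $\beta$* if $(1-\beta)\mathcal P_H\preceq\mathcal M\preceq(1+\beta)\mathcal P_H$ in the completely positive order. A partial trace gives the same inequalities for two copies. A design of error $\beta\le1$ therefore yields a $\beta$-measurement.

**Fact A.1** [BHH16, Lemma 4]. In dimension $Q$, $U$ is a design of error at most $Q^6\|\mathcal M-\mathcal P_H\|_{2\to2}$.

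**Fact A.2** [Web16, MR18]. A uniformly random $b$-qubit Clifford unitary is a design of error $0$. Every $b$-qubit Clifford unitary has an efficiently computable circuit of depth $O(b)$ on a line.

**Fact A.3** [SHH25, Theorem 1 and the gluing lemma]. Let $\beta\le1$, and split $m$ qubits into patches of $\xi\ge\log_2(9m/\beta)$ qubits. A two-layer brickwork of independent designs of error $\beta/m$, each on two adjacent patches, is a design of error $\beta$. Also, if independent designs of errors $\beta_1,\beta_2\le1$ overlap in $\xi\ge6$ qubits, their product is a design of error $O(\beta_1+\beta_2+2^{-\xi})$ on the union.

**Fact A.4** [Spi96]. For some constant $\delta_0>0$, there are explicit linear codes $\mathbb F_2^b\to\mathbb F_2^{O(b)}$ with relative distance at least $\delta_0$ and encoders of $O(b)$ XOR gates.

**Fact A.5** [Tro12]. Let $X_i$ be independent centered Hermitian $s\times s$ matrices with $\|X_i\|\le T$ and $\|\mathbb EX_i^2\|\le\nu$. Then
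$$\Pr\Big[\Big\|\tfrac1N\sum_{i=1}^NX_i\Big\|\ge t\Big]\le2s\exp\Big(-\frac{Nt^2}{2\nu+2Tt/3}\Big).$$

**Fact A.6** [Ros21, TT16]. Every $b$-qubit state can be prepared exactly in constant depth with one-qubit, two-qubit and fan-out gates on $2^{O(b)}$ qubits. The circuit is computable from the amplitudes in time $2^{O(b)}$.

## Appendix B: The depth-three measurement

This appendix combines known techniques: linear-size codes as a source of randomness [IKOS08, DCM26], alternating diagonal unitaries [NHKW17], gluing [SHH25], and gate teleportation [GC99, TD04]. We include proofs because we need Clifford gates, linear size and low entanglement together. A circuit may use work ancillas that start and end in $|0\rangle$.

Let $\mathcal P_Z$ be the orthogonal projection onto the span of the operators $|\vec x\rangle\langle\vec y|$, where $\vec x$ is a triple of $b$-bit strings and $\vec y$ is a rearrangement of it.

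**Lemma B.1.** *There is a random diagonal Clifford unitary $\Delta$ on $b$ qubits, using $O(b)$ Clifford gates, with $\mathcal M=\mathcal P_Z$. It can be sampled in time $2^{O(b)}$.*

*Proof.* Fix a constant $t$ with $(1-\delta_0)^t\le1/12$. Define a random linear form $\ell$ as follows. Draw $t$ independent uniform coordinates of the code in Fact A.4, keep each with probability $1/2$, and add those kept. If $z\ne0$ has a codeword of relative weight $\omega$, then $\mathbb E(-1)^{\ell(z)}=(1-\omega)^t\in[0,1/12]$.

By Hoeffding's inequality and a union bound, there are $J=O(b)$ such forms with
$$\Big|\frac1J\sum_j(-1)^{\ell_j(z)}\Big|\le\frac16\qquad\text{for all }z\neq0.$$
The method of conditional expectations finds them in time $2^{O(b)}$.

Regard $\ell_j(x)$ as an integer in $\{0,1\}$. For independent uniform $a_j\in\mathbb Z_4$, set $\Delta|x\rangle=i^{\sum_ja_j\ell_j(x)}|x\rangle$. To implement $\Delta$, compute the forms with $O(b)$ CNOT gates, apply phase gates, and uncompute.

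The average preserves $|\vec x\rangle\langle\vec y|$ if every $n_j=\sum_{k=1}^3(\ell_j(x_k)-\ell_j(y_k))$ vanishes modulo 4, and annihilates it otherwise. Since $|n_j|\le3$, the condition says that every $n_j$ is zero. This holds for rearrangements.

For any other pair, $f=\sum_k(\mathbf 1_{x_k}-\mathbf 1_{y_k})$ is a nonzero function supported on at most six points. Moreover, $-2n_j=\sum_zf(z)(-1)^{\ell_j(z)}$. Therefore
$$\frac4J\sum_jn_j^2\ge\|f\|_2^2-\frac16\big(\|f\|_1^2-\|f\|_2^2\big)\ge\frac16\|f\|_2^2>0.\qquad∎$$

**Lemma B.2.** *There is a design of error $2^{-b}$ on $b$ qubits that uses $O(b)$ Clifford gates and can be sampled in time $2^{O(b)}$.*

*Proof.* For $b<16$, use Fact A.2. Otherwise put $Q=2^b$, and let $\mathcal P_X$ be the analogue of $\mathcal P_Z$ in the Hadamard basis. Both ranges contain every $R_\pi$. We claim that
$$\|\mathcal P_X\mathcal P_Z-\mathcal P_H\|_{2\to2}\le12Q^{-1/2}.\tag{1}$$

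It suffices to bound $|\operatorname{Tr}A^\dagger C|$ for operators of unit Frobenius norm, where $A\in\operatorname{ran}\mathcal P_Z$ is orthogonal to every $R_\pi$ and $C\in\operatorname{ran}\mathcal P_X$. Assign each nonzero entry of $A$ to one permutation. This gives $A=\sum_\pi A_\pi R_\pi$ with $A_\pi$ diagonal and $\sum_\pi\|A_\pi\|_2^2=1$. Decompose $C$ in the same way in the Hadamard basis.

With $\tau=\pi'\pi^{-1}$, the $(\pi,\pi')$ term of $\operatorname{Tr}A^\dagger C$ is
$$Q^{-3}\sum_{\vec x,\vec u}\overline{A_\pi(\vec x)}\,C_{\pi'}(\vec u)\,S_{\vec x,\vec u},\qquad S_{\vec x,\vec u}=(-1)^{\vec u\cdot(\vec x+\tau\vec x)}.$$
The $(\vec x,\vec x')$ entry of $SS^T$ equals $Q^3$ if $\tau$ fixes $\vec x+\vec x'$, and is zero otherwise. A nontrivial $\tau$ fixes at most $Q^2$ triples, so $\|S\|\le Q^{5/2}$. By Cauchy–Schwarz, the terms with $\pi\ne\pi'$ total at most $6Q^{-1/2}$.

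A term with $\pi=\pi'$ equals $Q^{-3}\overline{\operatorname{Tr}A_\pi}\operatorname{Tr}C_\pi$. The identity $\operatorname{Tr}(AR_\pi^{-1})=0$ and the same count of fixed triples give
$$|\operatorname{Tr}A_\pi|\le Q\sum_{\pi'\ne\pi}\|A_{\pi'}\|_2\le\sqrt6\,Q.$$
Also $\sum_\pi|\operatorname{Tr}C_\pi|\le\sqrt6\,Q^{3/2}$. These terms total at most $6Q^{-1/2}$, proving (1).

For $b\ge16$, the bound in (1) is at most $Q^{-1/4}$. Alternate independent samples of $\Delta$ in the two bases, 28 times each. Then $\mathcal M-\mathcal P_H=(\mathcal P_X\mathcal P_Z-\mathcal P_H)^{28}$ has norm at most $Q^{-7}$. Fact A.1 finishes the proof. ∎

**Lemma B.3.** *A Clifford circuit with $G$ two-qubit gates can be applied in depth 3 using at most $4G$ further ancillas, up to a Pauli operator computable from the final measurements.*

*Proof.* Absorb single-qubit gates into adjacent gates. For each wire running from one two-qubit gate to another, introduce qubits $a$ and $b$.

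Layer 1 prepares a Bell pair on each $(a,b)$. Layer 2 applies all the original gates at once, with the later gate of each wire acting on $b$. Layer 3 rotates $a$ and the corresponding output of the earlier gate so that they are measured in the Bell basis.

Operations on disjoint qubits commute. The procedure is thus equivalent to running the original circuit with an uncorrected teleportation on each such wire. Each teleportation inserts a known uniformly random Pauli operator. These propagate through the Clifford gates to a known Pauli operator at the output. ∎

**Proof of Lemma 1.** Put $\xi=\lceil\log_2(18m/\beta)\rceil$.

Suppose $m\ge2\xi$. Pad to the next multiple of $2\xi$, which is at most $2m$. Let $U$ be a brickwork of the designs from Lemma B.2. It has $O(m)$ gates and, by Fact A.3, is a design of error $\beta$. Each cut crosses at most two bricks. An MPS for $U|x\rangle$ can therefore be computed in time $m2^{O(\xi)}$.

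Suppose $m<2\xi$. Use no padding, and take $U=U_1U_2$ with independent factors. Here $U_1$ comes from Lemma B.2. With probability $Q/(Q+1)$, $U_2$ is the Hadamard transform followed by $\Delta$. Otherwise $U_2=I$.

The factor $U_1$ ensures the third-moment bound. Let $F$ be the swap and $\Lambda=\sum_x|xx\rangle\langle xx|$. By Lemma B.1, the second moment of $U_2|x\rangle$ is
$$\frac{Q}{Q+1}\cdot\frac{I+F-\Lambda}{Q^2}+\frac1{Q+1}\cdot\frac\Lambda Q=H_2,$$
and $U_1$ preserves it. The vector $v$ has at most $2^{2\xi}$ entries, so it can be written out in full.

In both cases, apply Lemma B.3 to $U^\dagger$. The final Pauli operator only relabels $x$. ∎

## Appendix C: Correctness of Algorithm 2

The first lemma tolerates slightly faulty measurements, which Appendix D will need.

**Lemma C.1.** *Let $\eta\le1$. Suppose the $v_i$ are i.i.d., and their law is within total variation distance $\zeta\le\eta^2/(192s)$ of an $(\eta/8)$-measurement of $\rho$. If $N\ge900s\eta^{-2}\ln(2s/\delta)$, then Algorithm 1 returns $\hat\sigma$ with $\|\hat\sigma-V^\dagger\rho V\|\le\eta$, with probability at least $1-\delta$.*

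*Proof.* Let $Y=ww^\dagger$ before truncation, let $\widetilde Y$ be its truncation, and put $T=48s/\eta$. For the ideal measurement, $\mathbb Ef(v)=Q\,\mathbb E_0[v^\dagger\rho v\,f(v)]$.

Haar moments would give $\mathbb EY=V^\dagger\rho V+I$. Definition 3 therefore implies
$$\|\mathbb EY-V^\dagger\rho V-I\|\le2\cdot\eta/8=\eta/4.$$
For a unit vector $u$,
$$u^\dagger(\mathbb EY^2)u\le2Q(Q+1)^2\operatorname{Tr}\big[H_3(\rho\otimes VV^\dagger\otimes Vuu^\dagger V^\dagger)\big]\le12s,$$
because each of the six permutation traces has modulus at most $s$. Since $0\preceq Y-\widetilde Y\preceq Y^2/T$, truncation moves the mean by at most $\eta/4$.

Now pass to the actual law. As $0\preceq\widetilde Y\preceq TI$, the mean moves by at most $\zeta T\le\eta/4$. The second moment has norm at most $12s+\zeta T^2\le24s$. By Fact A.5, the sampling error exceeds $\eta/4$ with probability at most $2s\exp(-N\eta^2/(896s))\le\delta$. The four errors sum to at most $\eta$. ∎

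**Lemma C.2.** *Let $\sigma\succeq0$ have rank at most $k$, and let $\|\hat\sigma-\sigma\|\le\eta$. The projector $P$ onto the top $k$ eigenvectors of $\hat\sigma$ satisfies $\operatorname{Tr}[(I-P)\sigma]\le2k\eta$.*

*Proof.* By Weyl's inequality, the remaining eigenvalues of $\hat\sigma$ are at most $\eta$. So the positive matrix $(I-P)\sigma(I-P)$ has norm at most $2\eta$. Its rank is at most $k$. ∎

**Proof of Theorem 1.** Define the *leak* of a block as $\lambda_B=\operatorname{Tr}[(I-W_BW_B^\dagger)\rho_B]$. Let $P_B$ be the projector onto the eigenvectors retained at $B$, so that $W_BW_B^\dagger=V_BP_BV_B^\dagger$. Any two projectors satisfy
$$I-\Pi'\otimes\Pi''\preceq(I-\Pi')\otimes I+I\otimes(I-\Pi'').$$
Consequently,
$$\lambda_B=(1-\operatorname{Tr}\sigma_B)+\operatorname{Tr}[(I-P_B)\sigma_B],\qquad 1-\operatorname{Tr}\sigma_B\le\lambda_{B'}+\lambda_{B''}.\tag{2}$$
At a leaf, $\operatorname{Tr}\sigma_B=1$. At the root, $\lambda_{[n]}=1-|\langle\hat\phi|\psi\rangle|^2$.

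*Accuracy.* There are $2n-1$ blocks. The isometry $V_B$ depends only on earlier rounds, so it is independent of the data used for $B$. By Lemma C.1 and a union bound, all estimates meet their accuracies with probability at least $1-\delta$. No independence between blocks of the same round is needed.

Every $\sigma_B$ has rank at most $r_B$. At the root this holds because $\psi$ is pure. Doubling round $j$ forms at most $2g/2^j$ blocks. Summing (2) over the tree and applying Lemma C.2 gives
$$\lambda_{[n]}\le2n\cdot2r\cdot\frac{\epsilon}{8rn}+\sum_{j\ge1}\frac{2g}{2^j}\cdot2r\eta_j=\frac\epsilon2+\frac\epsilon5\sum_{j\ge1}2^{-j/2}<\epsilon.\tag{3}$$

*Copies.* Omit the common factor $\log(ndD/\delta)$. The sequential rounds use $O(hdr^3n^2/\epsilon^2)$ copies. If $h=n$, there are no doubling rounds. Otherwise $g\le2n/h$ and $r\le h^3$, so the doubling rounds use
$$O\Big(\sum_j\frac{r^4g^2}{2^j\epsilon^2}\Big)=O\Big(\frac{hr^3n^2}{\epsilon^2}\Big)$$
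copies. Substituting $r=D^2$ gives the stated bound.

*Circuits.* The schedule does not depend on the data, and the blocks of a round are disjoint. Lemma 1 gives depth 3 and $O(n\log d)$ ancillas.

*Time.* Store each $W_B$ as a tree of small isometries. An outcome $v$ is an MPS of bond dimension $\chi=\mathrm{poly}(n,d,D,1/\epsilon)$. To compute $V_B^\dagger v$, first contract the padding qubits with $\langle0|$. Then move up the tree below $B$. At each block $C$, store the result of applying $W_C^\dagger$ to the part of the MPS on $C$. This tensor has size at most $\chi\times r\times\chi$ and is computed from those of the children in polynomial time. All remaining operations involve matrices of dimension at most $\max\{rd,r^2\}$. ∎

## Appendix D: Learning without ancillas

We first need tomography whose cost is linear in the inverse error. Adaptivity is known to achieve this rate [CHL+23]. The version below uses only rank-one tests and follows the recursive preconditioning of [KLSU19].

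Let $\operatorname{tail}_k(\sigma)$ be the sum of all but the $k$ largest eigenvalues of $\sigma$.

**Lemma D.1.** *Let $0\preceq\sigma\preceq I$ act on $\mathbb C^s$, let $k\le s$, and let $\tau\in(0,1)$. Suppose that for any chosen unit vector $u$, we can draw a fresh bit of mean $u^\dagger\sigma u$. Then $\widetilde O(s^4/\tau)$ bits and polynomial time suffice to find, with probability $1-\delta$, a rank-$k$ projector $P$ with*
$$\operatorname{Tr}[(I-P)\sigma]\le4\operatorname{tail}_k(\sigma)+4s\tau.$$

*Proof.* Starting from $\Sigma_0=I$, we maintain
$$\tfrac12\Sigma_t\preceq\sigma+2^{-t}I\preceq2\Sigma_t.$$
Put $A=\sigma+2^{-t-1}I$ and $C=\Sigma_t^{-1/2}A\Sigma_t^{-1/2}$. Then $I/4\preceq C\preceq2I$.

By Bernstein's inequality, $O(2^t\kappa^{-2}\log(1/\delta'))$ bits estimate $u^\dagger Au$ to relative error $\kappa$, except with probability $\delta'$. Take $\kappa=1/(48s)$. Use the $s^2$ directions $\Sigma_t^{-1/2}y$, where $y$ is $e_a$, or is $e_a+e_b$ or $e_a+ie_b$ with $a<b$. This estimates each $y^\dagger Cy$ within $2\kappa\|y\|^2$.

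Polarization gives a Hermitian $\hat C$ with entrywise error at most $6\kappa$. Hence $\|\hat C-C\|\le1/8$, and $C/2\preceq\hat C\preceq3C/2$. The matrix $\Sigma_{t+1}=\Sigma_t^{1/2}\hat C\Sigma_t^{1/2}$ thus satisfies the invariant.

Stop at $t=\lceil\log_2(1/\tau)\rceil$, and let $P$ project onto the top $k$ eigenvectors of $\Sigma_t$. Then
$$\operatorname{Tr}[(I-P)\sigma]\le2\operatorname{tail}_k(\Sigma_t)\le4\operatorname{tail}_k(\sigma)+4s\tau.$$
Summing the costs and taking a union bound completes the proof. ∎

**Proof of Theorem 2.** Let $p=\max\{1,\lceil\log_2r\rceil\}$. Cut the chain into $g$ segments of whole sites, each with at least $(c_0+1)p$ and at most $O(\log dD)$ qubits. If the chain is too short for two segments, apply Lemma D.1 to the whole chain with $k=1$ and $\tau=\epsilon/(4s)$, and stop.

*First stage.* One gate and a computational-basis measurement test a segment against any vector $u$. Run Lemma D.1 on all segments in parallel. Their marginals have rank at most $r$. We therefore obtain isometries $W_C$ of rank at most $r$ with leaks at most
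$$\lambda_0=10^{-6}\epsilon^2/(r^4n^2),$$
using $\widetilde O(\mathrm{poly}(dD)n^2/\epsilon^2)$ copies. For each segment $C$, choose a gate $T_C$ that maps the range of $W_C$ into $p$ active qubits, with all other qubits in $|0\rangle$.

*Second stage.* Run the doubling rounds of Algorithm 2 with the segments as runs and accuracies $\eta_j/2$. On each copy, first apply the gates $T_C$. Apply $Z$ to each freed qubit independently with probability $1/2$. Then measure the active qubits of each block by Lemma 1, using its freed qubits as the ancillas. There are at least $c_0$ freed qubits per active qubit.

Consider a block $B$ of round $j$. The random $Z$ gates dephase its freed qubits. Its state becomes a mixture in which some $\rho'\otimes|0\rangle\langle0|$ has weight $1-\zeta$. Since $B$ contains at most $2^j$ segments,
$$\zeta\le2^j\lambda_0\le\frac{(\eta_j/2)^2}{192r^2}.$$
The retained subspaces are nested. Hence $(\bigotimes_CT_C)V_B=V'\otimes|0\rangle$ for a known tree isometry $V'$, and $\sigma_B=(1-\zeta)V'^\dagger\rho'V'$.

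Lemma C.1 estimates $V'^\dagger\rho'V'$ within $\eta_j/2$. It thus estimates $\sigma_B$ within $\eta_j/2+\zeta\le\eta_j$. As in (3), the final infidelity is at most $g\lambda_0+\epsilon/2\le\epsilon$.

The second stage uses $\widetilde O(r^4n^2/\epsilon^2)$ copies. Assign failure probability $\delta/(2n)$ to each block. The time analysis is unchanged. ∎

## Appendix E: Near-linear sample complexity with feed-forward

Measuring most qubits and then testing the rest against a classically computed state is a technique from certification [HPS24]. We use it to decode a subspace.

**Lemma E.1.** *Let $V$ be an isometry from $\mathbb C^s$ into a register in state $\rho$. Suppose $\sigma=V^\dagger\rho V$ has rank at most $k$, and put $\ell=1-\operatorname{Tr}\sigma$. Let $M\ge24s^2$ be a power of two. Then $\widetilde O(s^4/\tau)$ copies suffice to find, with probability $1-\delta$, a rank-$k$ projector $P$ with*
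$$\operatorname{Tr}[(I-P)\sigma]\le240s\ell/M+32s\tau.$$
*Each circuit has three Clifford layers, one feed-forward step, and one gate on $\log_2M$ qubits.*

*Proof.* Let the register have $m$ qubits. Put $\beta=1/M$, define $\xi$ as in Lemma 1, and always pad to the next multiple of $2\xi$. Lemma B.2 and Fact A.3 give a Clifford design $U$ of error $\beta$ in dimension $Q\ge M$. If $m<2\xi$, it consists of a single brick.

Apply $U^\dagger$ by Lemma B.3, and measure all but $\log_2M$ of its output qubits. The known Pauli operator relabels the outcome $x$, and its action on the unmeasured qubits is undone after feed-forward. Put
$$K=\sqrt{Q/M}\,(\langle x|\otimes I_M)U^\dagger,\qquad R=K^\dagger K.$$
If we next measure an effect $E$ depending on $(U,x)$, the overall acceptance probability is $\mathbb E_0\operatorname{Tr}[EK\rho K^\dagger]$.

*Moments.* We have $\mathbb E_0R=I$. For Haar-random $U$, the second moment is $\mathbb E_0R^{\otimes2}=aI+bF$, where
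$$a=\frac{Q^2-Q/M}{Q^2-1}\le1,\qquad b=\frac{Q(Q-M)}{M(Q^2-1)}\le\frac1M.$$
Our design changes this operator by at most $2\beta$ in norm. For all unit vectors $e$ and $f$, it follows that
$$\mathbb E_0|e^\dagger Rf-e^\dagger f|^2\le3/M.\tag{4}$$
Let $G=V^\dagger RV$, and let $\Gamma$ be the event $G\succeq I/2$. By (4) and Markov's inequality, $\mathbb E_0\mathbf 1_\Gamma\ge1-12s^2/M\ge1/2$.

*The test.* Fix a unit vector $u\in\mathbb C^s$, and reject outside $\Gamma$. On $\Gamma$, set $w=KVG^{-1}u/\sqrt2$. Then $\|w\|^2=u^\dagger G^{-1}u/2\le1$. Test the remaining qubits against $w/\|w\|$, and on success accept with probability $\|w\|^2$.

Define $L=G^{-1}V^\dagger R(I-VV^\dagger)$, so that $G^{-1}V^\dagger R=V^\dagger+L$. The test accepts with probability $u^\dagger\sigma'u$, where
$$\sigma'=\tfrac12\,\mathbb E_0\big[\mathbf 1_\Gamma(V^\dagger+L)\rho(V^\dagger+L)^\dagger\big].$$
In particular, $0\preceq\sigma'\preceq I$.

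*The error.* The operator $(I-VV^\dagger)\rho(I-VV^\dagger)$ has trace $\ell$, and its support is orthogonal to the columns of $V$. Apply (4) to those columns and to the eigenvectors in that support. Since $\|G^{-1}\|\le2$ on $\Gamma$,
$$\mu:=\mathbb E_0\big[\mathbf 1_\Gamma\|L\rho^{1/2}\|_2^2\big]\le12s\ell/M.$$
If $P_*$ projects onto the support of $\sigma$, then $(I-P_*)V^\dagger\rho^{1/2}=0$. Thus $\operatorname{tail}_k(\sigma')\le\mu/2$, and Lemma D.1 returns $P$ with $\operatorname{Tr}[(I-P)\sigma']\le2\mu+4s\tau$.

Finally, on $\Gamma$ we have
$$\|(I-P)V^\dagger\rho^{1/2}\|_2^2\le2\|(I-P)(V^\dagger+L)\rho^{1/2}\|_2^2+2\|L\rho^{1/2}\|_2^2.$$
Multiply by $\mathbf 1_\Gamma$ and average to obtain
$$\tfrac12\operatorname{Tr}[(I-P)\sigma]\le4\operatorname{Tr}[(I-P)\sigma']+2\mu\le10\mu+16s\tau.\qquad∎$$

**Proof of Theorem 3.** (a) Use the tree of Algorithm 2 with $h=1$, so that $s_B\le s_0:=\max\{d,r^2\}$. Let $M$ be the least power of two with $M\ge480s_0^2/\gamma$. Set $\tau=\epsilon/(256s_0n^{1+\gamma})$.

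Process the rounds in order. Choose each $P_B$ by Lemma E.1 with failure probability $\delta/(2n)$, treating the blocks of a round in parallel. The matrix $KV_B$ is computed by $M$ contractions of the kind in Appendix C, so the time is polynomial.

Put $\theta=32s_0\tau$. Leaves have leak at most $\theta$, and (2) gives
$$\lambda_B\le(1+\gamma/2)(\lambda_{B'}+\lambda_{B''})+\theta.$$
The tree has height $\lceil\log_2n\rceil$, and $2+\gamma\le2^{1+\gamma}$. Hence
$$\lambda_{[n]}\le2\theta(2+\gamma)^{\lceil\log_2n\rceil}\le8\theta n^{1+\gamma}=\epsilon.$$
There are $O(\log n)$ rounds, so the total number of copies is $\widetilde O(s_0^5n^{1+\gamma}/\epsilon)$.

(b) Take $\gamma=1/\log_2n$, so that $n^\gamma=2$ and $M=O(s_0^2\log n)$. We replace the last gate as follows.

Prepare the complex conjugate of $w/\|w\|$ by Fact A.6. Each layer of fan-out gates is a Clifford circuit. By Lemma B.3, it takes three layers and one feed-forward step to correct the Pauli operator. Now Bell-measure the prepared qubits against the remaining qubits of the block. If every outcome is $(|00\rangle+|11\rangle)/\sqrt2$, accept with probability $\|w\|^2$.

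This realizes the effect $ww^\dagger/M$. Applying Lemma D.1 to $\sigma'/M$ with parameter $\tau/M$ gives the same guarantee for $P$. The number of copies grows by a factor $\widetilde O(M)$, to $\widetilde O(s_0^7n/\epsilon)$. ∎

## Appendix F: Proofs of the lower bounds

Let $\Psi_0$ and $\Psi_1$ be unit vectors with $\operatorname{Re}\langle\Psi_0|\Psi_1\rangle=0$ and $|\langle\Psi_0|\Psi_1\rangle|<1/3$. Then $\psi_\pm=(\Psi_0\pm\Psi_1)/\sqrt2$ are unit vectors whose overlap has modulus below $1/3$. No state has fidelity at least $2/3$ with both. A learner must therefore produce transcripts for $\psi_+$ and $\psi_-$ at total variation distance at least $1/3$.

For a fixed circuit, let $p_0,p_1,p_\pm$ be the outcome distributions on these four states. Expanding the amplitudes gives
$$\mathrm{TV}(p_+,p_-)\le\mathrm{BC}(p_0,p_1):=\sum_x\sqrt{p_0(x)p_1(x)}.\tag{5}$$

**Proof of Theorem 5.**

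*Step 1: a finite alphabet.* The operators $(\phi\phi^\dagger)^{\otimes k}$, over qubit states $\phi$, span all operators on the $(k+1)$-dimensional symmetric subspace. Fix a finite set $\Sigma\ni|0\rangle$ of pairwise non-parallel states that retains this spanning property for $256\le k\le264$.

On that subspace, a positive operator $E$ of trace one and rank at most 256 is not a multiple of the identity. So $\operatorname{Tr}[E(\phi\phi^\dagger)^{\otimes k}]$ is not constant on $\Sigma$. Such operators form a compact set. Hence there is $c'>0$ such that every positive $E$ of rank at most 256 on the subspace satisfies
$$\sum_{\phi\in\Sigma}\big|\operatorname{Tr}[E(\phi\phi^\dagger)^{\otimes k}]-\langle0^k|E|0^k\rangle\big|\ge c'\operatorname{Tr}E.$$
Compress the elements of a POVM to the symmetric subspace and sum this inequality over them. We obtain an absolute constant $c_1>0$ with the following property.

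> (∗) Suppose a POVM on $k\in[256,264]$ qubits has elements of rank at most 256. Then for some $\phi\in\Sigma$, some event is more likely under $\phi^{\otimes k}$ than under $|0^k\rangle$, by at least $c_1$.

*Step 2: the states.* Let $m=\lfloor n^{1/792}\rfloor$ and $L=\lfloor n/m\rfloor$. Cut the chain into $m$ segments with lengths $L_i\in[L,2L]$. For $\vec\phi\in\Sigma^m$, define
$$\Phi_{\vec\phi}=\bigotimes_i\phi_i^{\otimes L_i},\qquad \Psi_1=\nu\sum_{\vec\phi}\Phi_{\vec\phi},\qquad\Psi_0=e^{i\alpha}|0^n\rangle.$$
Here $\nu>0$ normalizes $\Psi_1$, and $\alpha$ is chosen so that $\operatorname{Re}\langle\Psi_0|\Psi_1\rangle=0$.

The Gram matrix of the $\Phi_{\vec\phi}$ is within $|\Sigma|^me^{-\Omega(L)}\le1/2$ of the identity in operator norm. Thus $\nu^2\le2|\Sigma|^{-m}$ and $|\langle\Psi_0|\Psi_1\rangle|=o(1)$.

The state $\Psi_1$ is a product over segments, and each factor is a sum of $|\Sigma|$ product states. So $\psi_\pm\in\mathrm{MPS}(D_0)$ with $D_0=|\Sigma|+1$. These states do not depend on the learner.

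*Step 3: windows.* Fix a depth-2 circuit. Form the graph whose vertices are all its qubits and whose edges are its two-qubit gates. The degree is at most two, so the components are paths and cycles. List the qubits component by component, following each path or cycle. From this list, cut $\lfloor n/256\rfloor$ disjoint intervals containing exactly 256 input qubits each. Call them *windows*.

Let $\Omega^+$ consist of the qubits within distance two of a window $\Omega$. A window is a union of whole components and at most two arcs, so $|\Omega^+\setminus\Omega|\le8$. The backward light cone of $\Omega$ is a circuit $C$ supported in $\Omega^+$. An outcome $y$ on $\Omega$ has POVM element
$$\langle0_{\rm anc}|\,C^\dagger\big(|y\rangle\langle y|\otimes I_{\Omega^+\setminus\Omega}\big)C\,|0_{\rm anc}\rangle.$$
It has rank at most $2^8=256$ and acts on between 256 and 264 input qubits. Property (∗) therefore assigns a label $\phi_\Omega$ and an event $E_\Omega$ to each window.

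At most 16 qubits outside $\Omega$ lie within distance four of it. We can thus keep a constant fraction of the windows so that their sets $\Omega^+$ are disjoint. On any product input, the outcomes of these windows are independent.

*Step 4: types.* The *type* of a kept window consists of its label and the set of segments that meet $\Omega^+$. There are at most $|\Sigma|m^{264}\le|\Sigma|n^{1/3}$ types. Discard every type with fewer than $\sqrt n$ windows. This removes only $o(n)$ windows.

Repeatedly select a remaining type and delete all types that share a segment with it. A segment meets at most $2L$ of the disjoint sets $\Omega^+$, so each selection deletes at most $528L$ windows. We obtain at least $c_2m$ types, for an absolute constant $c_2>0$. Their segment sets are disjoint, and each type has at least $\sqrt n$ windows.

Say that $\vec\phi$ *activates* a type if it assigns that type's label to all of the type's segments. A uniform $\vec\phi$ activates the selected types independently, each with probability at least $|\Sigma|^{-264}$. Only an $e^{-\Omega(m)}$ fraction of the $\vec\phi$ activate none.

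*Step 5: separating the branches.* For each selected type, consider the fraction of its windows in which $E_\Omega$ occurs. Let $\mathcal T$ be the event that one of these fractions exceeds its mean under $|0^n\rangle$ by at least $c_1/2$.

Hoeffding's inequality gives $p_0(\mathcal T)\le me^{-c_1^2\sqrt n/2}$. If $\vec\phi$ activates a selected type, it also shows that $\mathcal T$ fails on $\Phi_{\vec\phi}$ with probability at most $e^{-c_1^2\sqrt n/2}$.

Split $\Psi_1$ into its activating and non-activating terms. Apply the triangle inequality to the former and the Gram matrix bound to the latter. This yields
$$\sqrt{p_1(\mathcal T^c)}\le\nu|\Sigma|^me^{-c_1^2\sqrt n/4}+e^{-\Omega(m)}=e^{-\Omega(m)}.$$
By Cauchy–Schwarz,
$$\mathrm{BC}(p_0,p_1)\le\sqrt{p_0(\mathcal T)}+\sqrt{p_1(\mathcal T^c)}=e^{-\Omega(m)}.$$

The bound is uniform over all depth-2 circuits. Couple the runs on $\psi_+$ and $\psi_-$ one copy at a time. By (5), even an adaptive learner produces transcripts at distance at most $Ne^{-\Omega(m)}$. Hence $N\ge e^{\Omega(m)}$, which proves the theorem with $c=1/800$. ∎

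**Proof of Proposition 6.** Let $\Psi_0$ and $\Psi_1$ be product states whose first qubits are $|0\rangle$ and $|1\rangle$. Choose all their other factors independently and Haar-randomly. Then $\psi_\pm\in\mathrm{MPS}(2)$.

Suppose a circuit $C$ has $g$ output bits with disjoint backward light cones of size at most $k$, none containing an ancilla or the first qubit. For such a bit, write $C^\dagger ZC=\sum_{P\ne I}a_PP$ in the Pauli basis, so that $\sum_Pa_P^2=1$. In a random product state, the expectations of the nontrivial Pauli operators have mean zero, are uncorrelated, and have variance $3^{-|P|}$.

The difference $z$ between the expectations of $C^\dagger ZC$ in the two branches therefore satisfies $\mathbb Ez^2\ge2\cdot3^{-k}$. The coefficient $\mathrm{BC}$ of this bit is at most $\sqrt{1-z^2/4}\le1-z^2/8$. Since $\mathrm{BC}$ cannot decrease under marginalization, independence gives
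$$\mathbb E\,\mathrm{BC}(p_0,p_1)\le\exp(-g3^{-k}/4).$$
A non-adaptive learner chooses its circuits independently of the branches. By (5), it needs $N\ge\frac13\exp(g3^{-k}/4)$ copies.

In depth $t$ with at most $n/2^{t+1}$ ancillas, at least $n/2$ light cones contain no ancilla. Each cone has size at most $2^t$ and meets at most $4^t$ cones. So we may take $k=2^t$ and $g\ge n/(2\cdot4^t)-1$, which forces $N=e^{\Omega(n)}$ for constant $t$.

On a line without ancillas, we may take $k=2t+1$ and $g=\lfloor n/k\rfloor-1$. Polynomial $N$ then requires $t=\Omega(\log n)$. ∎
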